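# Tight bounds for incremental clustering with equal loads

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lin, Nagarajan, Rajaraman and Williamson gave a general method for ordering facilities so that, for every $k$, the first $k$ of them are within a constant factor of optimal. We study this question when the open facilities must share the demand equally. For the $k$-means and $k$-center objectives we show that the best competitive ratio in general metric spaces is $\Theta(\log k)$, and that equally spaced points on a line are already the worst case. If loads may exceed their share by a factor $1+\varepsilon$, the ratio is $\Theta(\log\min\{k,1/\varepsilon\})$. Our $k$-means ordering is randomized, and is deterministic in bounded dimension. For the $k$-median objective we prove bounds of $O(\log k)$ and $\Omega(\sqrt{\log k})$.

As a consequence, every probability measure on a compact metric space has a random sequence of points whose $k$-th prefix is within $O(\sqrt{\log k})$, in mean square, of the best $k$-point empirical measure in the Wasserstein distance $W_2$. Thus the losses that Roth and Schmidt found on the unit interval are the largest that occur in any space.

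## 1 Introduction

**1.1 Incremental problems with equal loads.** A growing city will build identical schools, one at a time. When $k$ schools exist, each must take a $1/k$ share of the pupils. Schools cannot be moved. Is there a building order under which, at every stage, the pupils travel not much farther than they would if all $k$ schools were placed afresh?

We are given a metric space, a probability distribution $\mu$ of demand, a set of permitted sites, and a horizon $N$. A solution of size $k$ is a multiset of $k$ sites, each of which serves exactly $1/k$ of the demand. The demand at a point may be split. The *balanced* $k$-median, $k$-means and $k$-center problems minimize the mean distance, mean squared distance and maximum distance travelled, respectively.

An incremental solution is a sequence of $N$ sites. Its *ratio at $k$* is the objective value of its first $k$ sites divided by the optimum for size $k$. For a random sequence we use the expected objective value. We also consider *slack* $\varepsilon\in[0,1]$, under which each facility of the incremental solution may serve up to $(1+\varepsilon)/k$ of the demand. The optimum is always the exactly balanced one.

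Without load constraints, the framework of Lin et al. [16] gives constant ratios. It assumes that cost is monotone along a chain of solutions, so that one good solution can stand in for a whole range of sizes. With equal loads this fails. For two equal demand points, the optimum is zero when $k$ is even and positive when $k$ is odd. In general the optimum depends on arithmetic relations between $k$ and the masses of clusters at every scale, and a competitive sequence has to be good at all the exceptionally cheap sizes at once.

**1.2 Our contribution.** Write $\ell_k=\log(2+\min\{k,1/\varepsilon\})$, where $1/0=\infty$.

**Theorem 1.1.** *Given $\alpha$-approximate balanced solutions of sizes $1,\dots,N$, one can compute in polynomial time a sequence whose ratio at every $k\le N$ is at most $\alpha$ times the upper bound in Table 1. For $N$ a power of two, there is an instance on the line on which every sequence, deterministic or random, has ratio at least the lower bound in Table 1 at some $k\le N$.*

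| Objective | Metric | Algorithm | Upper bound | Lower bound |
|---|---|---|---|---|
| $k$-means | any | randomized | $O(\ell_k)$ | $\Omega(\ell_N)$ |
| $k$-means | doubling dimension $\le D$, where $D\ge2$ | deterministic | $O(\ell_k\,D\log D)$ | $\Omega(\ell_N)$ |
| $k$-means | any | deterministic | $O(\ell_k\log 2k)$ | $\Omega(\ell_N)$ |
| $k$-center | any | deterministic | $O(\ell_k)$ | $\Omega(\ell_N)$ |
| $k$-median | any | deterministic | $O(\ell_k)$ | $\Omega(\sqrt{\ell_N})$ |

Table 1: Summary of results. All constants are absolute, and the lower bounds apply once $\ell_N$ exceeds a constant. Taking $\alpha=1$ gives unconditional existence results.

The proof has three parts. A splicing lemma reduces the problem to sizes within a factor two of each other whose costs share one upper bound (Section 2). We handle such sizes by bisection, rounding a flow at each step (Section 3). This creates $L=O(\ell_k)$ layers of error. Adding the layers by the triangle inequality would give $L^2$ for $k$-means, so the remaining task is to show that they cancel (Section 4).

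In a general metric, different layers travel along unrelated edges and compete for the same points. We route all of them through one electrical network in which every point owns at most 13 edges (Lemma 4.4). This yields a martingale inequality for quadratic transport that holds in every metric space (Lemma 4.5).

**1.3 Related work.** Constant ratios without load constraints are due to González [10] for $k$-center and to Mettu and Plaxton [19] for $k$-median and $k$-means. Lin et al. [16] and Chrobak et al. [8] obtained such bounds by nesting solutions of geometrically increasing cost. Lemma 2.1 and the choice of anchors in Algorithm 1 adapt their method. Arutyunova and Röglin [2] determine exact ratios for hierarchical radius and diameter clustering. Greedy quantization [17] also produces nested sets with unconstrained loads. Nested allocation in proportion to population, without a metric, is house-monotone apportionment [3].

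For a single $k$, our problem is known as optimal empirical quantization; see [21, 24]. For the uniform distribution on an interval, the incremental problem is van der Corput's problem of evenly distributed sequences [27]. Graham [11] identifies the transport cost there with $L^p$ discrepancy. The theorems of Roth [22], Halász [13] and Schmidt [23] then give unavoidable losses of $\sqrt{\log k}$ for $W_1$ and $W_2$, and $\log k$ for $W_\infty$. Our lower bounds for $\varepsilon=0$ are therefore known, and Section 5 only extends their proof to positive slack.

Sequences of optimal order have been studied for the uniform distribution on tori and cubes [6, 12], and greedy sequences on the interval in [26]. On the torus in dimension at least two, no logarithmic loss is needed for $W_2$ [6]. These works concern particular distributions. We know of no earlier guarantee relative to the optimum at each $k$ for an arbitrary distribution, even on the line.

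## 2 A general framework for equal loads

**2.1 Problem definitions.** Fix $p\in\{1,2,\infty\}$. For measures $\sigma,\sigma'$ of equal mass, a *plan* $\pi$ is a measure on pairs with marginals $\sigma$ and $\sigma'$. Let $W(\sigma,\sigma')$ be the minimum of $\|d\|_{L^p(\pi)}$ over all plans, where $d$ is the metric. We use the following standard facts.

- $W$ obeys the triangle inequality.
- $W(t\sigma,t\sigma')=t^{1/p}W(\sigma,\sigma')$ for $t>0$.
- Adding the same measure to both arguments does not increase $W$.
- Between two multisets, some optimal plan is a bijection.

We identify multisets with their counting measures and define

$$\mathsf{cost}(S)=W(S/|S|,\mu).$$

This is the $k$-median objective for $p=1$ and the $k$-center objective for $p=\infty$. For $p=2$ its square is the $k$-means objective. Let $\mathsf{cost}_\varepsilon(S)$ be the minimum of $W(\sigma,\mu)$ over probability measures $\sigma\le(1+\varepsilon)S/|S|$.

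A *chain* is a family of solutions ordered by inclusion, and a subscript on a solution denotes its size. For a random variable $Y$ we write $\|Y\|=(\mathbb EY^2)^{1/2}$.

**Definition 2.1.** *An interpolation algorithm receives a set $K$ of sizes with $\min K<\max K\le2\min K$, a number $\delta\ge0$, and a solution of cost at most $\delta$ for each size in $K$. It has factor $\beta\ge1$ if it returns a chain $(T_t)_{t\in K}$ with $\|\mathsf{cost}(T_t)\|\le\beta\delta$ for every $t\in K$.*

**2.2 Nesting and splicing.**

**Lemma 2.1 (Nesting).** *Let $V,S$ be solutions and $q$ a positive integer with $q|V|\le|S|$. There is a chain of subsets of $S$, of sizes $|V|,2|V|,\dots,q|V|$, each of cost at most $\mathsf{cost}(S)+2\,\mathsf{cost}(V)$.*

*Proof.* Let $w=W(V/|V|,S/|S|)\le\mathsf{cost}(V)+\mathsf{cost}(S)$. Multiply an optimal plan by $q|V|$. The result is a fractional matching that saturates $q$ copies of $V$ and uses each element of $S$ at most once.

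By integrality of bipartite matchings, the copies can be mapped injectively into $S$ with mean $p$-th power displacement at most $w^p$. For $p=\infty$, every displacement is at most $w$. Sort the copies by increasing displacement cost. The image of the first $i$ copies, normalized, is then within $w$ of $V/|V|$. □

The next lemma moves a chain so that it has prescribed endpoints.

**Lemma 2.2 (Splicing).** *Let $l<r\le2l$, let $S_l\subseteq S_r$, and let $(T_t)$ be a chain with smallest member $T_l$ and largest member $T_r$. There is a chain $(S_t)$ of the same sizes, with endpoints $S_l$ and $S_r$, such that*

$$\mathsf{cost}(S_t)\le\mathsf{cost}(T_t)+2\big(\mathsf{cost}(S_l)+\mathsf{cost}(T_l)+\mathsf{cost}(S_r)+\mathsf{cost}(T_r)\big).$$

*Proof.* Let $w_l=W(S_l,T_l)$, $w_r=W(S_r,T_r)$, $Q=T_r-T_l$ and $Q'=S_r-S_l$. Passing through $T_l+Q=T_r$ shows that $W(S_l+Q,S_l+Q')\le w_l+w_r$.

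Regard all elements as distinct, and take an optimal bijection $\pi:S_l\sqcup Q\to S_l\sqcup Q'$. From each element of $Q$, iterate $\pi$ until it reaches $Q'$. These trajectories are disjoint and define a bijection $\phi:Q\to Q'$. For $P\subseteq Q$, apply $\pi$ along the trajectories that start in $P$, and fix the rest of $S_l$. This gives

$$W(S_l+P,\;S_l+\phi(P))\le w_l+w_r.$$

Set $S_t=S_l+\phi(T_t-T_l)$. These solutions form a chain, and $W(S_t,T_t)\le2w_l+w_r$. Finally, $w_i\le i^{1/p}(\mathsf{cost}(S_i)+\mathsf{cost}(T_i))$ for $i\in\{l,r\}$. Divide by $t^{1/p}$ and use $l\le t$ and $r\le2t$. □

**2.3 A generic incremental algorithm.** Let $V_1,\dots,V_N$ be the given solutions, and let $e_k=\mathsf{cost}(V_k)$.

---

**Algorithm 1** BalancedInc

1. **Records.** Size 1 is a record. The record after $b$ is the least $k\in(b,N]$ with $e_k<e_b/2$, if there is one.
2. **Anchors.** For the last record $b$, the anchors are $b,2b,4b,\dots$, up to the first that is at least $N$. Let $S_{2^ib}$ consist of $2^i$ copies of $V_b$. Treat the other records in decreasing order. If $b'$ is the record after $b$, the anchors of $b$ are the sizes $2^ib<b'$. Obtain their solutions from Lemma 2.1 applied to $V_b$ and $S_{b'}$.
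3. **Bucketing.** Consider consecutive anchors $a<a'$, so that $a'\le2a$. For $a<t<a'$ with $t\le N$, let $\delta_t$ be the least integer power of 8 that is at least $8e_t$, or $0$ if $e_t=0$. If $\varepsilon=0$, select all these sizes. Otherwise cut $[a,2a)$ into half-open blocks of length $\varepsilon a$, and select in each block the first size with each value of $\delta_t$.
4. **Iteration.** Between $a$ and $a'$, treat the values $\delta$ in increasing order. For each pair $l<r$ of consecutive sizes whose solutions are already fixed, let $K$ consist of $l$, $r$ and the selected sizes between them with $\delta_t=\delta$. If $|K|>2$, call the interpolation algorithm with bound $\delta$, supplying $S_t$ at anchors and $V_t$ elsewhere. Splice its output between $S_l$ and $S_r$.
5. **Termination.** List the successive differences of the resulting chain, and return the first $N$ sites. Let $S_k$ denote the first $k$ of them.

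---

**Theorem 2.1.** *Fix $k\le N$. Suppose the interpolation algorithm has factor $\beta$ whenever $|K|\le3+\min\{k,1/\varepsilon\}$ and $\max K\le2k$. Then $\|\mathsf{cost}_\varepsilon(S_k)\|\le640\,\beta\,e_k$.*

*Proof.* The anchors of a record $b$ have cost at most $4e_b$. This is clear for the last record. For the others it follows by induction from Lemma 2.1, since $4e_{b'}+2e_b\le4e_b$.

Every size $t\le N$ from $b$ up to, but excluding, the next record has $e_t\ge e_b/2$. Hence an anchor $k$ has cost at most $8e_k$. Moreover, if $t$ lies between consecutive anchors, both of those anchors have cost at most $8e_t\le\delta_t$. In particular, every call in Step 4 has a valid input.

Now let $k$ lie between consecutive anchors $a<a'$. Each call in this range has $\max K\le2a\le2k$ and $|K|\le a+1\le k$. When $\varepsilon>0$, it also has $|K|\le\lceil1/\varepsilon\rceil+2$.

We show by induction that $\|\mathsf{cost}(S_t)\|\le10\beta\delta_t$ for every selected $t$ in the range. When $\delta$ is treated, each of $l$ and $r$ is an anchor or has value at most $\delta/8$. In both cases its cost has norm at most $\frac54\beta\delta$. Lemma 2.2 gives

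$$\|\mathsf{cost}(S_t)\|\le\beta\delta+4\left(\tfrac54\beta\delta+\beta\delta\right)=10\beta\delta.$$

Finally, some selected size $t\le k$ has $\delta_t=\delta_k$ and $k-t\le\varepsilon a\le\varepsilon t$. Using only the facilities of $S_t$ gives loads $1/t\le(1+\varepsilon)/k$. Thus $\mathsf{cost}_\varepsilon(S_k)\le\mathsf{cost}(S_t)$, and $\delta_k\le64e_k$ completes the proof. □

## 3 Interpolation by rounding flows

Fix an input $K,\delta,(V_t)_{t\in K}$ as in Definition 2.1. Let $l=\min K$, $r=\max K$ and $L=\lceil\log_2|K|\rceil$.

**3.1 Reduction to heavy points.** Let $B=V_r$, let $X$ be its set of distinct locations, and let $\nu=B/r$. Lemma 2.1 gives solutions $x_t\subseteq B$ of cost at most $3\delta$ for $t\in K$, with $x_r=B$. Define

$$A=x_l,\qquad y_t=A+\frac{t-l}{r-l}(B-A),\qquad\omega=l\nu,\qquad\Delta=4\delta r^{1/p}.$$

Then

$$W(x_t,t\nu)\le\Delta,\qquad W(y_t,t\nu)\le\Delta,\qquad\omega(u)\ge\tfrac12\ \text{ for all }u\in X.\tag{3.1}$$

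The second inequality holds because $y_t$ is a convex combination of $A$ and $B$, and $t\nu$ is the same combination of $l\nu$ and $B$.

**Lemma 3.1.** *If $A\subseteq T_t\subseteq B$, then*

$$\mathsf{cost}(T_t)\le25\delta+t^{-1/p}\,W(\omega+T_t-A,\;\omega+y_t-A).$$

*Proof.* Consider the measures $T_t$, $\omega+T_t-A$, $\omega+y_t-A$, $y_t$, $t\nu$, in this order. The first and third steps have length at most $W(A,\omega)\le\Delta$. The fourth has length at most $\Delta$ by (3.1). Now use $3\Delta t^{-1/p}\le24\delta$ and $W(\nu,\mu)\le\delta$. □

**3.2 Rounding a flow.** A *flow* $f$ on a graph with vertex set $X$ assigns a real number to each edge, relative to a fixed orientation. Let $\partial f(u)$ be the net inflow at $u$, and let $d_e$ be the distance between the ends of $e$. For $p<\infty$ let

$$\mathsf{len}(f)=\sum_e|f(e)|\,d_e^p.$$

The unit flow along a path or cycle $P$ is denoted $\chi_P$. Every flow decomposes into cycles and paths that follow its direction on every edge, where each path starts at a point with $\partial f<0$ and ends at one with $\partial f>0$.

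A *rounding* of a flow $h$ is an integral flow $m$ with

$$\lfloor h\rfloor\le m\le\lceil h\rceil\qquad\text{and}\qquad\lfloor\partial h\rfloor\le\partial m\le\lceil\partial h\rceil.$$

These constraints are totally unimodular. Hence, by the integer decomposition theorem of Baum and Trotter [4], if $qh$ is integral then $h$ is the average of $q$ of its roundings $Y_1,\dots,Y_q$. They can be found by $q$ flow computations.

Let $\psi(x)=\{x\}(1-\{x\})$, where $\{x\}$ is the fractional part. This function is even, 1-periodic, 1-Lipschitz and subadditive. A random rounding with mean $h$ has variance $\psi(h(e))$ on edge $e$.

A *path martingale* is a random process with a bounded number of steps, in which step $s$ adds $\eta_s\chi_{P_s}$ to a flow. The path or cycle $P_s$ is determined by the history before the step. The coefficient $\eta_s\in[-1,1]$ has conditional mean zero.

The next lemma uses swap rounding [7]. Performing it in random order bounds the total variation of the process.

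**Lemma 3.2.** *If $qh$ is integral, there is a path martingale that starts at $h$, ends at a rounding of $h$, and satisfies*

$$\mathbb E\sum_{s:\,e\in P_s}|\eta_s|\le4\psi(h(e))\qquad\text{for every edge }e.$$

*Proof.* Assume $q\ge2$, and put $Y_1,\dots,Y_q$ in uniformly random order. Start with $Y=Y_1$. For $i=1,\dots,q-1$, merge $Y$, which has weight $i/q$, with $Y'=Y_{i+1}$, which has weight $1/q$.

To merge them, decompose $Y'-Y$ into unit paths and cycles. These are edge-disjoint, since $Y'-Y$ has entries in $\{0,\pm1\}$. For each such $P$ in turn, add $\chi_P$ to $Y$ with probability $1/(i+1)$, and otherwise subtract it from $Y'$. Both flows remain roundings, and in the end they are equal.

Consider the weighted average of all the flows, including those not yet merged. It starts at $h$. A step changes it by $(i/q)\chi_P$ or by $-(1/q)\chi_P$. Thus $\mathbb E\eta_s=0$ and $\mathbb E|\eta_s|\le2/q$, conditionally on the history.

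Given the order, $Y(e)$ before merge $i$ is distributed as a uniformly random one of $Y_1(e),\dots,Y_i(e)$. Let $n=q\{h(e)\}$. The edge $e$ is used in merge $i$ exactly when $Y(e)\ne Y_{i+1}(e)$, which has probability $2n(q-n)/(q(q-1))$. Summing over the merges gives the bound $4n(q-n)/q^2=4\psi(h(e))$. □

**3.3 The bisection algorithm.** Each application will choose a graph $\Gamma$ on $X$ and flows $g_t$ on $\Gamma$ such that

$$\partial g_t=x_t-y_t,\qquad g_l=g_r=0,\qquad(r-l)g_t\text{ is integral}.$$

When $p<\infty$ and $\Gamma$ is complete, we can also ensure

$$\mathsf{len}(g_t)\le\tau:=2\Delta^p.\tag{3.2}$$

Indeed, the two plans in (3.1) give a flow of at most this length. Some minimum-length flow has the required integrality, because $(r-l)(x_t-y_t)$ is integral.

The algorithm chooses integral flows $m_t$, and sets $f_t=g_t+m_t$ and $T_t=x_t+\partial m_t$.

---

**Algorithm 2** Bisect

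1. **Initialization.** Set $m_l=m_r=0$, and process the window $(l,r)$.
2. **Window $(i,j)$.** If no size of $K$ lies strictly between $i$ and $j$, stop. Otherwise let the *pivot* $c$ be a median of these sizes. Put $\lambda=(c-i)/(j-i)$ and
$$h=(1-\lambda)f_i+\lambda f_j-g_c.$$
3. **Rounding.** Choose a rounding $m_c$ of $h$. Process the windows $(i,c)$ and $(c,j)$.

---

The pivots form a binary tree with at most $L$ levels. The flow $h$ has denominator $q=(r-l)(j-i)\le r^2$. So either running Lemma 3.2 or choosing the best of $Y_1,\dots,Y_q$ takes polynomial time.

**Lemma 3.3.** *The solutions $T_t$ form a chain from $A$ to $B$, and $\partial f_t=T_t-y_t$. At a pivot $c$, put $\gamma_c=|g_i|+|g_j|+|g_c|$ and $n=m_j-m_i$. Then, on every edge,*

$$|h-m_i-\lambda n|\le\gamma_c\qquad\text{and}\qquad\psi(h)\le\lambda(1-\lambda)|n|+\gamma_c.\tag{3.3}$$

*Proof.* The formula for $\partial f_t$ follows from the definitions. Since $y_t$ is affine in $t$,

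$$x_c+\partial h=(1-\lambda)T_i+\lambda T_j.\tag{3.4}$$

Each coordinate of $T_c$ is the floor or ceiling of the right side, so $T_i\subseteq T_c\subseteq T_j$. Also $|T_c|=c$, because $\partial m_c$ sums to zero.

Next, $h-m_i-\lambda n=(1-\lambda)g_i+\lambda g_j-g_c$. This proves the first inequality. The second follows from it and from $\psi(\lambda n)\le|n|\psi(\lambda)$. □

## 4 Applications

**4.1 The balanced $k$-median problem.**

**Lemma 4.1.** *For $p=1$ there is a deterministic interpolation algorithm with factor $O(L)$.*

*Proof.* Let $\Gamma$ be complete. On each edge, the absolute values of $Y_1,\dots,Y_q$ average to $|h|$. Choose $m_c$ among them with $\mathsf{len}(m_c)\le\mathsf{len}(h)$. Then

$$\mathsf{len}(f_c)\le\max\{\mathsf{len}(f_i),\mathsf{len}(f_j)\}+2\tau,$$

so $\mathsf{len}(f_t)\le2L\tau$ for all $t$. By path decomposition, this also bounds the distance in Lemma 3.1. Finally, $\tau/t\le16\delta$. □

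**4.2 The balanced $k$-center problem.**

**Lemma 4.2.** *For $p=\infty$ there is a deterministic interpolation algorithm with factor $O(L)$.*

*Proof.* Join points of $X$ at distance at most $\Delta$. By (3.1), $x_t$ and $y_t$ give equal mass to each connected component. The cube of a connected graph has a Hamiltonian path [25], which can be found by traversing a spanning tree. So each component can be listed as $u_1,u_2,\dots$ with consecutive distances at most $3\Delta$.

Let $\Gamma$ be the union of these paths. The flows $g_t$ then exist and are unique. Choose the roundings arbitrarily. Since $f_c$ differs from $(1-\lambda)f_i+\lambda f_j$ by less than 1 on each edge, we have $|f_t|\le L$.

On one path, let $F$ and $F'$ be the cumulative masses of the two measures in Lemma 3.1. They differ by at most $L$, and each increases by at least $1/2$ at every point. Suppose the monotone plan moves mass from $u_a$ to $u_b$ with $b>a$. Then

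$$F'(b-1)<F(a)\le F'(a)+L,$$

so $b-a\le2L$. The case $b<a$ is symmetric. Hence the distance in Lemma 3.1 is at most $6L\Delta=24L\delta$. □

**4.3 The balanced $k$-means problem.** Let $p=2$. A flow of small length need not give a cheap plan, because the square of a long path can be much larger than the sum of its squared edges. Mass must instead be relayed, by exchanging it with mass that lies along the path. Each point has only a limited amount to exchange.

**4.3.1 From flows to plans.** Join every two points of $X$ by two parallel edges, one *owned* by each endpoint. A *capacity vector* is a vector $\kappa\ge0$ that sums to at most 1 over the edges owned by any one point. For $z\in\mathbb R^X$ with zero sum, define

$$\Lambda(z)=\inf\Big\{\sum_e d_e^2\Big(|f(e)|+\frac{f(e)^2}{\kappa_e}\Big):\ \partial f=z,\ \kappa\text{ a capacity vector}\Big\},$$

with $0/0=0$. The function $f^2/\kappa$ is jointly convex, so $\Lambda$ is convex.

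The following is a discrete counterpart of Peyre's comparison between $W_2$ and a negative Sobolev norm [20].

**Lemma 4.3.** *For measures $\sigma,\sigma'$ on $X$ of equal mass, $W(\omega+\sigma,\omega+\sigma')^2\le6\Lambda(\sigma'-\sigma)$.*

*Proof.* Let $z=\sigma'-\sigma$, and take a feasible pair $f,\kappa$ of finite value. Decompose $f$ into weighted paths from $z^-$ to $z^+$, discarding cycles. On each path, mark each edge $e$ independently with probability

$$\pi_e=\min\Big\{1,\frac{\kappa_e}{2|f(e)|}\Big\}.$$

Cut the path at every interior vertex that owns one of its marked edges. Send the weight of the path directly from the start to the end of each piece, and average over the marks.

Let $\omega'(u)$ be the expected weight cut at $u$. It is at most the sum of $\pi_e|f(e)|$ over the edges owned by $u$, so $\omega'(u)\le\frac12\le\omega(u)$. We have built a plan from $z^-+\omega'$ to $z^++\omega'$. Leaving the nonnegative measure $(\sigma-z^-)+(\omega-\omega')$ in place extends it to a plan from $\omega+\sigma$ to $\omega+\sigma'$.

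By Cauchy–Schwarz, a piece $Q$ has squared displacement at most

$$\Big(\sum_{e\in Q}\frac{d_e^2}{\pi_e}\Big)\Big(\sum_{e\in Q}\pi_e\Big).$$

Fix an edge $e$ of the path. Its piece extends forward no farther than the first marked edge after $e$. The expected sum of $\pi$ over the edges after $e$, up to and including that one, equals the expected number of marks among them. This is at most 1. The same holds backward. So the sum of $\pi$ over the piece containing $e$ has expectation at most 3.

The plan therefore costs at most

$$3\sum_e|f(e)|\frac{d_e^2}{\pi_e}\le6\sum_ed_e^2\Big(|f(e)|+\frac{f(e)^2}{\kappa_e}\Big).\qquad\square$$

Together with Lemma 3.1, this gives

$$\mathsf{cost}(T_t)\le25\delta+\sqrt{6\Lambda(T_t-y_t)/t}.\tag{4.1}$$

Call a graph $H$ on $X$ *sparse* if its edges can be assigned to their endpoints with at most 13 edges per point. Giving each assigned edge capacity $1/13$ shows that, for every flow $f$ on a sparse graph,

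$$\Lambda(\partial f)\le\sum_{e\in H}d_e^2\big(|f(e)|+13f(e)^2\big).\tag{4.2}$$

**4.3.2 A sparse electrical network.** For a graph $H$ on $X$, let $w(H)=\sum_{e\in H}d_e^2$. Let $\mathcal E_H(z)$ be the minimum of $\sum_e d_e^2f(e)^2$ over flows on $H$ with $\partial f=z$. Its value $R_H(u,v)$ at $z=\mathbf 1_v-\mathbf 1_u$ is the effective resistance. We use the following standard facts [18].

- $\mathcal E_H$ is a quadratic form on the vectors that can be routed in $H$, and it does not increase when edges are added.
- $R_H$ obeys the triangle inequality.
- When all edges have unit resistance, adding an edge between two vertices at finite effective resistance $R$ multiplies the number of maximal spanning forests by $1+R$.

**Lemma 4.4.** *There is a deterministic online procedure that maintains a sparse graph $H$, initially empty, and never deletes edges. On a request $uv$, it increases $w(H)$ by at most $39\,d(u,v)^2$ and ensures that $R_H(u,v)\le111\,d(u,v)^2$.*

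The proof combines a hierarchy of nets [14] with a greedy spanner [1] based on resistance. Related rules and determinant arguments appear in [9, 15].

*Proof.* Let $X_i=X$ for all sufficiently negative $i$. Let $X_{i+1}$ be a maximal subset of $X_i$ with pairwise distances at least $2^{i+1}$. Give each $u\in X_i\setminus X_{i+1}$ a parent in $X_{i+1}$ at distance less than $2^{i+1}$. Following parents from any point until $X_i$ is reached gives a path of total length less than $2^{i+1}$. Its squared edge lengths sum to less than $\frac43 4^i$.

The graph $H$ consists of some parent edges, together with a graph $G_i$ on $X_i$ for each $i$. On a request $uv$, choose $i$ with $2^i\le d(u,v)<2^{i+1}$. Add the parent paths from $u$ and $v$ to their first ancestors $u',v'$ in $X_i$. Then add $u'v'$ to $G_i$ if the effective resistance between $u'$ and $v'$ in $G_i$, *with unit edge resistances*, exceeds 3. This includes the case in which they are disconnected.

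Every edge of $G_i$ has length less than $6\cdot2^i$. So the added weight is at most $(\frac83+36)4^i$, and afterward $R_H(u,v)\le(\frac83+3\cdot36)4^i$. Both bounds are as claimed.

It remains to prove sparsity. Take a subgraph of $G_i$ with $a$ vertices and $b$ edges, and insert its edges in their original order. At least $b-a$ insertions close a cycle. Resistances in a subgraph are no smaller than in $G_i$, so each of these insertions multiplies the number of maximal spanning forests by at least 4. The other insertions leave this number unchanged. There are at most $2^b$ forests, so

$$4^{b-a}\le2^b,\qquad\text{that is,}\qquad b\le2a.\tag{4.3}$$

Points of $X_{i+4}$ are at least $16\cdot2^i$ apart. No two of them are adjacent in $G_i$ or have a common neighbor there. Assign each edge of $G_i$ that meets $X_{i+4}$ to its other endpoint. This gives each point at most one edge. By (4.3) and Hall's theorem, the remaining edges of $G_i$ can be assigned with at most two per point.

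Only points of $X_i\setminus X_{i+4}$ receive edges of $G_i$, and each point lies in this set for at most four values of $i$. Assign each parent edge to the child. Every point then has at most $4\cdot3+1=13$ edges. □

**4.3.3 A martingale inequality.**

**Lemma 4.5.** *For a path martingale on the complete graph on $X$, let $Z=\sum_s\eta_s\,\partial\chi_{P_s}$. Then*

$$\mathbb E\,\Lambda(Z)\le1600\;\mathbb E\sum_s|\eta_s|\,\mathsf{len}(\chi_{P_s}).$$

*Proof.* We cannot afford to request the edges of a path whose coefficient is tiny. We therefore replace small steps by rare unit steps. Using fresh randomness, let $\tilde\eta_s=\operatorname{sign}(\eta_s)$ with probability $|\eta_s|$, and $\tilde\eta_s=0$ otherwise. These variables do not influence the original process.

Let $\tilde Z_s=\sum_{s'\le s}\tilde\eta_{s'}\,\partial\chi_{P_{s'}}$, with final value $\tilde Z$. The conditional mean of $\tilde Z$ given the original process is $Z$. By convexity, $\mathbb E\Lambda(Z)\le\mathbb E\Lambda(\tilde Z)$.

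Whenever $\tilde\eta_s\ne0$, request all edges of $P_s$ in Lemma 4.4, in a fixed order. Let $H_s$ be the graph after step $s$.

Condition on everything before step $s$, and let $\theta$ be the conditional mean of $|\eta_s|$. Since $\eta_s$ has mean zero, $\tilde\eta_s$ takes each of the values $\pm1$ with probability $\theta/2$. Both values lead to the same graph $H'\supseteq H_{s-1}$. The cross terms of the quadratic form therefore cancel, and the conditional mean of $\mathcal E_{H_s}(\tilde Z_s)$ is

$$\begin{aligned}
&(1-\theta)\,\mathcal E_{H_{s-1}}(\tilde Z_{s-1})+\theta\big(\mathcal E_{H'}(\tilde Z_{s-1})+\mathcal E_{H'}(\partial\chi_{P_s})\big)\\
&\qquad\le\mathcal E_{H_{s-1}}(\tilde Z_{s-1})+111\,\theta\,\mathsf{len}(\chi_{P_s}).
\end{aligned}$$

The inequality uses monotonicity of $\mathcal E$ and the triangle inequality for resistance along $P_s$. The weight of the graph increases by at most $39\,\theta\,\mathsf{len}(\chi_{P_s})$ in conditional mean.

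Let $H$ be the final graph. Apply (4.2) to the minimum-energy flow for $\tilde Z$, and use $|x|\le\frac14+x^2$. This gives

$$\Lambda(\tilde Z)\le\tfrac14w(H)+14\,\mathcal E_H(\tilde Z).$$

Take expectations, and note that $39/4+14\cdot111<1600$. □

**4.3.4 Interpolation algorithms.**

**Lemma 4.6.** *For $p=2$ there is a randomized interpolation algorithm with factor $O(\sqrt L)$.*

*Proof.* Let $\Gamma$ be complete, and round by Lemma 3.2. Fix $t\in K$ with $l<t<r$. We follow the windows containing $t$ until $t$ itself is the pivot.

In each window $(i,j)$, consider the value at $t$ of the linear interpolation between $T_i$ and $T_j$. It starts at $y_t$ and ends at $T_t$. By (3.4), processing a pivot $c$ changes it by $\theta_c\,\partial(m_c-h)$, for a fixed number $\theta_c\in(0,1]$. Concatenate the martingales of Lemma 3.2, scaled by these numbers. Lemma 4.5 gives

$$\mathbb E\,\Lambda(T_t-y_t)\le6400\sum_c\sum_ed_e^2\;\mathbb E\,\psi(h_c(e)),\tag{4.4}$$

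where $c$ ranges over these pivots and $h_c$ is the flow rounded at $c$.

Fix an edge. Let $u=\mathbb E|m_j-m_i|$ for the current window, and let $u'$ be the same quantity for the next window. At the last pivot, take either half as the next window. Let $\rho\in\{\lambda,1-\lambda\}$ be the ratio of the length of the next window to that of the current one.

Given the past, $m_c$ has mean $h$ and lies in $\{\lfloor h\rfloor,\lceil h\rceil\}$. So the conditional mean of $|m_c-a|$ is $|h-a|$ for every integer $a$. By (3.3),

$$u'\le\rho u+\gamma_c\qquad\text{and}\qquad\mathbb E\psi(h)\le(1-\rho)u+\gamma_c\le u-u'+2\gamma_c.$$

Initially $u=0$, so the sum telescopes to $\sum_c\mathbb E\psi(h_c)\le2\sum_c\gamma_c$.

By (3.2), $\sum_ed_e^2\gamma_c(e)\le3\tau$. The double sum in (4.4) is therefore at most $6L\tau$. Since $\tau/t\le64\delta^2$, inequality (4.1) gives $\|\mathsf{cost}(T_t)\|=O(\delta\sqrt L)$. The endpoints $T_l$ and $T_r$ have cost at most $3\delta$. □

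This algorithm never builds the network, which appears only in the analysis. The deterministic version builds one explicitly.

**Lemma 4.7.** *For $p=2$ there is a deterministic interpolation algorithm with factor $O(\sqrt{sL})$, where $s=O(\log r)$ in every metric and $s=O(D\log D)$ in doubling dimension at most $D$, for $D\ge2$.*

*Proof.* Request all pairs in the construction of Lemma 4.4, with one change: add $u'v'$ to $G_i$ unless $G_i$ already joins them by a path of at most $2s$ edges. Then $G_i$ has no cycle of length at most $2s+1$.

Suppose (4.3) fails. Then $G_i$ has a subgraph of minimum degree at least 3. Consequently more than $2^s$ points of $X_i$ lie in a ball of radius $6s2^i$. This is impossible if $2^s\ge r$. It is also impossible if every ball is covered by $2^D$ balls of half its radius and $s\ge D\lceil\log_2(24s)\rceil$. Choose $s$ to meet one of these conditions.

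The resulting graph $\Gamma$ is sparse, by the same assignment as before. It joins any $u,v$ by a path with $\mathsf{len}$ at most $75s\,d(u,v)^2$. We can therefore take $\mathsf{len}(g_t)\le75s\tau$.

Let $\Psi(f)=\sum_ed_e^2(|f(e)|+f(e)^2)$. At a pivot, first let $m_c$ be uniform among $Y_1,\dots,Y_q$. For real $x$ and integer $n$ we have $x^2\ge|n|-2|x-n|$; for $n\ne0$ this follows from $x^2\ge2|x|-1$. Taking $x=f_j-f_i$ and $n=m_j-m_i$, and using (3.3), we obtain on every edge

$$\begin{aligned}
\mathbb Ef_c^2&=(1-\lambda)f_i^2+\lambda f_j^2-\lambda(1-\lambda)(f_j-f_i)^2+\psi(h)\\
&\le(1-\lambda)f_i^2+\lambda f_j^2+2\gamma_c.
\end{aligned}$$

Also,

$$\mathbb E|f_c|\le|h|+|g_c|\le(1-\lambda)|f_i|+\lambda|f_j|+2\gamma_c.$$

So the best of the $q$ roundings satisfies $\Psi(f_c)\le\max\{\Psi(f_i),\Psi(f_j)\}+900s\tau$. Choose it at every pivot. Then $\Psi(f_t)\le900sL\tau$ for all $t$, and (4.2) and (4.1) complete the proof. □

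**4.4 Putting it all together.** The upper bounds of Theorem 1.1 follow from Theorem 2.1 and Lemmas 4.1, 4.2, 4.6 and 4.7, since $L=O(\ell_k)$ and $r\le2k$. For $k$-means we square the resulting inequality. All steps involve multisets of size at most $2N$ and take polynomial time.

**Corollary 4.1.** *Let $\mu$ be a Borel probability measure on a compact metric space $M$. Let $\mathsf{Opt}_{p,k}$ be the least $W_p$ distance from $\mu$ to the empirical measure of $k$ points. There is a random infinite sequence whose empirical measures $\mu_k$ satisfy*

$$\mathbb E\,W_2(\mu_k,\mu)^2\le C\log(2k)\,\mathsf{Opt}_{2,k}^2\qquad\text{for all }k,$$

*where $C$ is an absolute constant. If $M\subset\mathbb R^n$, a deterministic sequence does the same, with $C$ depending only on $n$. For every $M$ and each $p\in\{1,\infty\}$, some deterministic sequence satisfies $W_p(\mu_k,\mu)\le C\log(2k)\,\mathsf{Opt}_{p,k}$ for all $k$.*

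*Proof.* The upper bounds use $\mu$ only through the triangle inequality, so they hold for general $\mu$. Apply them with optimal $V_k$ and every horizon $N$, and extend each sequence arbitrarily. The space $M^{\mathbb N}$ is compact and metrizable. Hence the sequences, or their laws in the random case, have a convergent subsequence. The cost of each fixed prefix is continuous, and its bound does not depend on $N$. □

## 5 Lower bounds

We use the orthogonal functions of Roth [22] and the products of Halász [13]; see [5] for an exposition. The only addition is to restrict the scales so that slack has a negligible effect.

**Theorem 5.1.** *Let $N$ be a power of two. Let $\mu$ be uniform on the points $(i-\frac12)/N$, $1\le i\le N$, which are also the sites. Let $m$ be the largest integer with $4^m\le\min\{N,1/\varepsilon\}$. If $m$ is sufficiently large, then for every sequence the average of $k\,\mathsf{cost}_\varepsilon(S_k)$ over $k<N$ is $\Omega(\sqrt m)$ for $p\in\{1,2\}$, and $\Omega(m)$ for $p=\infty$.*

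*Proof.* Let the sequence be $s_1,\dots,s_N$, and let $\sigma_k$ attain $\mathsf{cost}_\varepsilon(S_k)$. For $(x,t)\in[0,1]\times[0,N)$ and $k=\lfloor t\rfloor$, define

$$\mathcal D(x,t)=|\{i\le t:s_i\le x\}|-tx,\qquad F(x,t)=k\big(\sigma_k[0,x]-x\big),$$

with $F=0$ for $t<1$. The signed measure $S_k-k\sigma_k$ has total mass zero and negative part of mass at most $\varepsilon k$. So for each $t$, the function $\mathcal D-F$ has variation at most $2\varepsilon N+1$ in $x$.

The $W_p$ distance from a probability measure $\sigma$ on the interval to Lebesgue measure equals the $L^p$ norm of $\sigma[0,x]-x$ [11, Proposition 2 and Lemma 5]. Our $\mu$ is within $1/(2N)$ of Lebesgue measure. Therefore

$$k\,\mathsf{cost}_\varepsilon(S_k)\ge\|F(\cdot,t)\|_{L^p}-1.\tag{5.1}$$

Write $\langle\phi,\phi'\rangle=\frac1N\iint\phi\phi'$. For $0\le j<m$, tile the domain by $2N$ rectangles of width $2^j/(2N)$ and height $N/2^j$. At least $N$ of them are *empty*, meaning that no point $(s_i,i)$ lies in their interior.

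For a rectangle $R$, let $h_R$ equal $+1$ on its lower left and upper right quarters, $-1$ on its other quarters, and $0$ outside. If $R$ is empty, the counting term of $\mathcal D$ integrates to zero against $h_R$, so $\iint\mathcal Dh_R=-|R|^2/16$. Let $r_j=-\sum h_R$, summed over the empty rectangles of shape $j$. Then $\langle\mathcal D,r_j\rangle\ge1/64$.

Consider a set $J$ of at least two indices, with least element $j$ and greatest element $j+q$. The product $r_J=\prod_{i\in J}r_i$ is a signed sum of functions $h_R$ over disjoint empty rectangles of width $2^j/(2N)$ and area $2^{-q-1}$. Hence $|\langle\mathcal D,r_J\rangle|\le2^{-q}/32$.

For complex $\zeta$ with $|\zeta|\le1/4$, let $\Phi=\prod_j(1+\zeta r_j)-1$. Expanding the product gives

$$|\langle\mathcal D,\Phi\rangle|\ge\frac{m|\zeta|}{64}-\frac{m|\zeta|^2}{32}\sum_{q\ge1}(1+|\zeta|)^{q-1}2^{-q}\ge\frac{m|\zeta|}{192}.$$

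For every nonempty $J$, the antiderivative of $r_J$ in $x$ vanishes at $0$ and $1$ and is bounded by $2^m/(4N)$. There are fewer than $2^m$ such sets. Integration by parts gives

$$|\langle\mathcal D-F,\Phi\rangle|\le(2\varepsilon N+1)\frac{4^m}{4N}\le1.$$

Thus $|\langle F,\Phi\rangle|\ge m|\zeta|/192-1$.

First take $\zeta$ purely imaginary, of modulus $1/(4\sqrt m)$. Then $|\Phi|\le3$, so the average over $t$ of $\|F(\cdot,t)\|_{L^1}$ is $\Omega(\sqrt m)$. The same bound follows for $L^2$.

Next take $\zeta=1/4$. For each $t$, the function $1+\Phi$ is nonnegative and integrates to 1 in $x$, so $\int|\Phi|\,dx\le2$. Hence the average of $\|F(\cdot,t)\|_{L^\infty}$ is $\Omega(m)$. Inequality (5.1) completes the proof. □

On this instance, rounding the $k$ points $(i-\frac12)/k$ to their nearest sites gives a solution of cost at most $2/k$. Take expectations in Theorem 5.1 and choose a size $k$ that is at least as bad as the average. For $k$-means, also use $\mathbb EY^2\ge(\mathbb EY)^2$. Since $m=\Theta(\ell_N)$, this proves the lower bounds of Theorem 1.1.

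## 6 Concluding Remarks

With equal loads, nesting two solutions is as cheap as it is for the ordinary $k$-median problem. The logarithmic loss comes from the sizes in between, and any fixed slack reduces it to a constant.

Two gaps remain. For $k$-median, the ratio lies between $\sqrt{\log k}$ and $\log k$. Rare rounding errors accumulate linearly over the layers, which is the right rate for $k$-means but too fast to give $\sqrt{\log k}$ for $k$-median. For $k$-means in unbounded dimension, we do not know whether the optimal ratio needs randomization. Our deterministic bound there is $O(\log^2k)$.
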